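\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{tcolorbox}
\usepackage[authoryear,square]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{inftheorem}{Informal Theorem}
\newtheorem{infcorollary}{Informal Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\EE}{\mathcal{E}}
\renewcommand{\paragraph}[1]{\medskip\noindent\textbf{#1.\;}}

\title{Approximate Envy-Freeness up to any $k$ Goods\\ for any Number of Submodular Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider approximate envy-freeness up to any $k$ goods ($\alpha$-EFkX) for agents with monotone submodular valuations. We prove that for every $\eps\in(0,1/2]$ there is a constant $k=\exp(O(\eps^{-1}\log^2(1/\eps)))$ such that all the goods can always be allocated in a $(1-\eps)$-EFkX manner. The constant depends on neither the number of agents nor the number of goods. A guarantee that tends to $1$ with $k$, uniformly in the number of agents, was known for additive valuations. For submodular valuations, the factor available in the literature was $1/2$ for every $k$, and $0.958$ is known to be unattainable for $k=1$. Our proof is existential. It rounds a fractional market by means of the Lov\'asz Local Lemma, and then uses the market prices to keep many bundles able to absorb the last unallocated goods.
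\end{abstract}

\section{Introduction}

Discrete fair division asks how to distribute indivisible goods among agents who disagree about their worth \citep{survey}. Since envy cannot always be avoided, the area works with notions that limit it. The best known of the demanding ones is \emph{envy-freeness up to any good (EFX)} \citep{CKMPSW}, under which no agent prefers a proper subset of another agent's bundle to her own bundle.

For additive valuations, the existence of EFX allocations remains open. Beyond additivity, the question was recently answered in the negative. \citet{AMM} constructed instances with three \emph{submodular} agents that have no EFX allocation, and showed that even an approximation factor of $0.958$ can be out of reach. Submodularity, or diminishing marginal returns, is the standard model for goods that partly substitute for one another. For this class, then, EFX has to be relaxed, and there are two established ways of doing so:
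\begin{itemize}
\item[-] \emph{$\alpha$-EFX} tolerates envy up to a factor $\alpha$ after a good is removed. The factor $1/2$ can be achieved for all subadditive valuations \citep{PR}.
\item[-] \emph{EFkX} asks that envy disappear whichever $k$ goods are removed \citep{ARS}.
\end{itemize}

\citet{FKW} combined the two. They proved that for additive valuations and $k\geq2$, a $\frac{k+1}{k+2}$-EFkX allocation exists for any number of agents. \citet{AKMV} later raised the factor to $(\sqrt{4k^2+1}-1)/(2k)$. The message of these results is that removing a \emph{constant} number of goods makes the approximation loss as small as we like, however many agents there are. Their proofs rely on additivity. They leave open whether the same is true for submodular valuations, where removing a single good is known not to suffice.

\subsection{Our Contribution}

We answer this question affirmatively.

\begin{inftheorem}\label{inf:main}
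For every $\eps>0$ there is a constant $k$, depending only on $\eps$, such that a $(1-\eps)$-EFkX allocation exists for any number of agents with monotone submodular valuations.
\end{inftheorem}

\noindent As a function of $k$, the guarantee is $1-O((\log\log k)^2/\log k)$. To the best of our knowledge, the best published factor for an unrestricted number of submodular agents was the $1/2$ of \citet{PR}, for every $k$. The theorem has an equivalent reading in which no goods are removed: all significant envy can be confined to bundles of constant size.

\begin{infcorollary}
For every $\eps>0$ there is a constant $k'$ such that every instance with monotone submodular valuations has an allocation in which each agent values her own bundle at least $1-\eps$ times as much as any bundle of more than $k'$ goods.
\end{infcorollary}

\noindent Informal Theorem~\ref{inf:main} is an existence result, and its constant $k$ is large. We do not obtain a polynomial-time algorithm for it, and we do not improve the known factors for small $k$ or for additive valuations.

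\subsection{An overview of our techniques}

The additive proofs first ensure that every unallocated good is worth little to each agent compared with her own bundle. They then finish with the Envy Cycle Elimination algorithm of \citet{LMMS}. The first step works because an agent who takes several valuable goods becomes rich enough to ignore the others.

With substitutes this fails. Let $A$ and $B$ be disjoint sets of goods, let $\ell\gg k$, and let $v(S)=\min\{1,|S\cap A|\}+|S\cap B|/\ell$. The agent's best $k$ goods are worth only about $1$ to her. She does not envy a bundle of $\ell$ goods from $B$, but a single good from $A$ doubles its value. One can protect every bundle against every agent separately, as we do in Section~\ref{sec:warm}, but then $k$ grows linearly with the number $n$ of agents. We remove this dependence with the following ideas.

First, it is enough to protect about half of the bundles. The exchange argument of \citet{CKMS} allocates all but at most $n-1$ goods. If half of the bundles can each absorb any two of these goods, we are done.

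Second, a bundle can be protected against all agents at once by serving just one of them. Suppose that a few extra goods would make some agent want the bundle. We trim the bundle slightly, and ask whether a \emph{larger} number of extra goods would make somebody want it. If so, we repeat. When the answer is no, the last agent takes the bundle together with a private \emph{lot} of substitutes for her extra goods. The lot is small enough to be covered by that last answer, with room to spare. The danger is that the repetition might last for a number of rounds that depends on $n$. We rule this out with prices under which nobody wants a set of price below $1$. Each trimming removes a fixed fraction of the price, so a bundle of constant price survives only a constant number of rounds.

Third, we need such prices, of total $O(n)$, together with the lots and a starting allocation that nearly satisfies \emph{every} agent. We obtain them from a fractional market in which each good is in low demand, and we round it with the Lov\'asz Local Lemma (Section~\ref{sec:market}).

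Finally, a good with a high price may have no substitutes, so it must never be left over. We fix such goods permanently in a minority of the bundles, which requires that most agents can do without them at the start. We run a constant number of markets, each time withdrawing the expensive goods (Section~\ref{sec:sequence}). Either one of the markets has the required property (Section~\ref{sec:stable}), or many agents care so little about the remaining goods that their bundles can do the absorbing (Section~\ref{sec:steep}).

\subsection{Further Related Work}

Exact EF2X allocations are known for restricted additive valuations \citep{ARS}, for four agents with cancelable valuations \citep{AGS}, and for instances in which any two agents share at most one relevant good \citep{KSS}. For EFX, the factor $1/\sqrt2$ is achievable for additive valuations \citep{HV}, and $2^{-1/3}$ for three subadditive agents \citep{AMM}. \citet{FF} combine envy-freeness up to one good (EF1) with approximate maximin shares for submodular valuations.

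Several of our tools have a history. Lotteries bought with artificial budgets go back to \citet{HZ}; see also \citet{Budish}. Pricing a good by its expected contribution to the buyers' values follows \citet{FGL}. The Local Lemma was used to round distributions over bundles in max-min allocation by \citet{Feige} and, for submodular valuations, by \citet{BGR}. Our lots are built by the greedy rule of \citet{NWF}.

\section{Preliminaries}

There is a set $N$ of $n\geq2$ agents and a set $M$ of $m\geq1$ indivisible goods. Agent $i$ has a valuation $v_i:2^M\to\mathbb{R}_{\geq0}$, and we write $v_i(Y\mid S)=v_i(S\cup Y)-v_i(S)$. All valuations are \emph{monotone} and \emph{submodular}: for $S\subseteq S'$ and every $Y$, we have $v_i(S)\leq v_i(S')$ and $v_i(Y\mid S')\leq v_i(Y\mid S)$. In particular they are subadditive. We often write $g$ for $\{g\}$.

A \emph{partial allocation} gives the agents pairwise disjoint bundles $X_1,\ldots,X_n\subseteq M$. The unallocated goods form the \emph{pool} $\PP$. An \emph{allocation} is a partial allocation with an empty pool.

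\begin{definition}[$\alpha$-EFkX]
An allocation is \emph{$\alpha$-EFkX} if $v_i(X_i)\geq\alpha\, v_i(X_j\setminus Y)$ for all $i,j\in N$ and all $Y\subseteq X_j$ with $|Y|=k$.
\end{definition}

\noindent The removed goods may be worthless to agent $i$. By monotonicity, the property is preserved when $k$ increases.

We assume throughout that $v_i(\emptyset)>0$. This loses no generality for existence results. Adding a constant $\xi>0$ to all values preserves monotonicity and submodularity. As there are finitely many allocations, one of them is $\alpha$-EFkX along a sequence $\xi\to0$, and hence also for $\xi=0$.

\subsection{Submodular Functions and Prices}

Prices and weights of goods extend to sets additively. Part (a) of the next lemma is the usual supporting additive function of a submodular valuation \citep{LLN}.

\begin{lemma}\label{lem:basic}
Let $v$ be a valuation, let $Z\subseteq M$, and let $\eps,\delta\in(0,1)$.
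\begin{enumerate}[label=(\alph*)]
\item There are weights $w\geq0$ on $Z$ such that $w(Z)\leq1$ and $v(Z\setminus L)\geq(1-w(L))\,v(Z)$ for all $L\subseteq Z$.
\item If the goods of $S\subseteq Z$ have prices in $(0,\delta]$, then some $L\subseteq S$ satisfies $p(S\setminus L)\leq(1-\eps)p(S)+\delta$ and $v(Z\setminus L)\geq(1-\eps)v(Z)$.
\item If the goods of $Z$ have prices in $[0,1/2]$, and $v(S)\leq\tau$ for all $S\subseteq Z$ with $p(S)<1$, then $v(Z)\leq(2p(Z)+1)\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), order $Z$ and let $w(g)$ be the marginal value of $g$ over its predecessors, divided by $v(Z)$. Deleting $L$ can only increase the marginal values of the remaining goods.

For (b), sort $S$ by non-decreasing $w(g)/p(g)$, and let $L$ be the longest prefix of price at most $\eps p(S)$. Then $w(L)\leq\eps$ and $p(L)\geq\eps p(S)-\delta$.

For (c), greedily split $Z$ into parts of price below $1$, all but the last of price at least $1/2$, and use subadditivity.
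\end{proof}

\subsection{States and the \textsc{Rotate} Subroutine}

Fix a small $\eps>0$. A \emph{state} consists of a partial allocation and a \emph{threshold} $t_i>0$ for every agent. In a state, a bundle keeps its index when it changes owner. Every bundle $X_j$ is the disjoint union of a \emph{kernel} $H_j$ and a \emph{filling} $S_j$. Goods in kernels never return to the pool.

Agent $i$ \emph{covets} a set $Z$ if $v_i(Z)>(1+5\eps)t_i$. A set is \emph{coveted} if some agent, possibly its owner, covets it. An uncoveted set stays uncoveted when it shrinks or when thresholds rise. Bundle $j$ is \emph{safe} if $X_j\setminus g$ is uncoveted for every $g\in S_j$.

\begin{lemma}\label{lem:finish}
Suppose that the pool is empty, every agent $i$ values her bundle at least $(1-3\eps)t_i$, and every bundle is uncoveted after the removal of any $k$ of its goods. Then the allocation is $(1-8\eps)$-EFkX. The last condition holds for each safe bundle whose kernel has fewer than $k$ goods.
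\end{lemma}

\begin{proof}
We have $(1-3\eps)/(1+5\eps)\geq1-8\eps$. If $|H_j|<k$, then any $k$ goods of $X_j$ include a good of $S_j$.
\end{proof}

The following subroutine is a version of the exchange step of \citet{CKMS}.

\paragraph{Subroutine \textsc{Rotate}} The input consists of distinct goods $g_1,\ldots,g_n\in\PP$ and, for every bundle $j$, an \emph{offer} $(i_j,S'_j)$, where $i_j\in N$ and $S'_j\subseteq S_j\cup g_j$. Draw an arc from each bundle $j$ to the bundle currently owned by $i_j$. Every node has an outgoing arc, so there is a cycle, possibly a loop. For each $j$ on this cycle, replace $S_j$ by $S'_j$, give bundle $j$ to $i_j$, and multiply $t_{i_j}$ by $1+\eps$. Discarded goods return to the pool.

\medskip
The new owners are a permutation of the old ones, so the result is again a state. Our algorithms never raise $t_i$ above $v_i(M)$, so they call \textsc{Rotate} only finitely often.

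\subsection{The Rounding Lemma}

The next lemma resolves conflicts among random sets with a small loss for all of them simultaneously. Its hypotheses do not involve the number of sets. The proof is in Appendix~\ref{app:round}.

\begin{lemma}[Rounding Lemma]\label{lem:round}
Let $\eps>0$ be smaller than a suitable absolute constant. Each of finitely many buyers $b$ independently draws a set $S_b\subseteq M$. The set comes with weights $w_b\geq0$, determined by $b$ and $S_b$, that vanish outside $S_b$ and sum to at most $1$. Let
\[
c(g)=\sum_b\Pr[g\in S_b]\qquad\text{and}\qquad \ell(g)=\sum_b\mathbb{E}[w_b(g)].
\]
Suppose that $c(g)\leq\eps^3$ for every good $g$, and $\ell(S)\leq\eps^3$ for every set $S$ drawn with positive probability. Then, with positive probability, every buyer $b$ satisfies $w_b\big(S_b\cap\bigcup_{b'\neq b}S_{b'}\big)\leq\eps$.
\end{lemma}

\section{Approximate EFkX allocations for submodular valuations}

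\subsection{Warm-up: $k$ proportional to the number of agents}\label{sec:warm}

We first adapt the Round-Robin argument of \citet{FKW} by letting every agent pick goods for every bundle.

\begin{theorem}\label{thm:warm}
Let $T\geq1$ be an integer and $k=nT$. For $n$ agents with monotone submodular valuations, a $\frac{T}{T+1}$-EFkX allocation can be computed in polynomial time using value queries.
\end{theorem}

\begin{proof}
Start with empty bundles. In each of $T$ rounds, for every pair $(i,j)$, add to $X_j$ a pool good that maximizes $v_i(g\mid X_j)$. If the pool runs out, all bundles have at most $k$ goods and we are done. Otherwise, by submodularity and the greedy choice, $v_i(g\mid X_j)\leq v_i(X_j)/T$ for all $i,j$ and $g\in\PP$. This remains true as the bundles grow.

Now run Envy Cycle Elimination \citep{LMMS}. It never lowers an agent's utility, and it adds goods only to unenvied bundles. A bundle that receives nothing has $k$ goods. Any other bundle was unenvied just before its last good arrived, and that good raised its value by a factor of at most $1+1/T$ for every agent.
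\end{proof}

\noindent Theorem~\ref{thm:warm} gives nothing once $n>k$.

\subsection{$(1-\eps)$-EFkX allocations for any number of agents}

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1/2]$ there is an integer $k=\exp(O(\eps^{-1}\log^2(1/\eps)))$ such that every instance with monotone submodular valuations has a $(1-\eps)$-EFkX allocation.
\end{theorem}

By rescaling $\eps$, it suffices to find a $(1-8\eps)$-EFkX allocation when $1/\eps$ is a sufficiently large integer. We use the following parameters, all of which depend on $\eps$ alone:
\begin{gather*}
W=\eps^{-8},\qquad D=\left\lceil\frac{20}{\eps}\ln\frac1\eps\right\rceil,\qquad R=\frac{11D}{\eps},\qquad J=40D+1,\\
T_r=2\left(\frac2\eps\right)^r,\qquad \delta=\frac1{160DT_D},\qquad \delta_r=\Big(1+\frac rD\Big)\delta\qquad(0\leq r\leq D),\\
K=2W/\delta,\qquad k=K+35.
\end{gather*}
Here $W$ will bound the price of a typical bundle, $D$ is the number of levels of lots, $R$ is the number of lots per agent and level, and $J$ is the number of markets. Kernels will have at most $K$ goods. Note that $\log k=O(D\log(1/\eps))$, as the theorem requires. For small $\eps$ we have $\delta\leq\eps/4$, $R\leq W$, and
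\begin{gather}
J\big(1+2(2+DR)\eps^{-3}\big)\leq W/100,\label{eq:budget}\\
W(1-\eps/2)^D<1/2,\qquad (1+\eps)^D>3W,\qquad (1-\eps)^D\leq\eps/(6W).\label{eq:depth}
\end{gather}
Indeed, the left side of \eqref{eq:budget} is $O(\eps^{-7}\log^3(1/\eps))$, and \eqref{eq:depth} follows from $e^{\eps D/2}\geq\eps^{-10}$.

The proof has three parts.
\begin{enumerate}[leftmargin=*]
\item We construct a market that supplies prices, starting bundles and lots (Lemma~\ref{lem:market}).
\item We run $J$ markets in succession. Either most agents are \emph{stable} in one of them, or many agents are \emph{steep} (Lemma~\ref{lem:dichotomy}).
\item We construct the allocation in each of the two cases (Lemmas~\ref{lem:stable} and~\ref{lem:steep}).
\end{enumerate}

\subsubsection{The Market}\label{sec:market}

Given a set $G\subseteq M$ and prices $p$ on $G$, define
\begin{gather*}
\tau_i=\max\{v_i(S):S\subseteq G,\ p(S)<1\},\qquad
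\bar\tau_i=\max\{v_i(S):S\subseteq G,\ p(S)\leq1\},\\
\YY_r=\{Y\subseteq G:\ |Y|\leq T_r\text{ and }p(g)\leq\delta_r\text{ for all }g\in Y\}.
\end{gather*}
Agent $i$ is \emph{stable} if there is a set $S\subseteq G$ with $p(S)<1$ and $v_i(S)\geq(1-\eps)\bar\tau_i$, all of whose goods have price strictly below $\delta$.

\begin{lemma}[Market Lemma]\label{lem:market}
Let $G\subseteq M$, and let $q$ be positive prices on $G$. There are prices $p\geq q$ with
\[
p(G)\leq q(G)+2n(2+DR)\eps^{-3},
\]
and a family of pairwise disjoint, possibly empty, subsets of $G$. For each agent $i$, the family contains two sets $A_i,A'_i$ and $R$ \emph{lots} of each level $r\in\{1,\ldots,D\}$. They satisfy the following.
\begin{enumerate}[label=(\roman*)]
\item Each of $A_i,A'_i$ has price at most $1$ and is worth at least $(1-2\eps)\tau_i$ to $i$.
\item If $i$ is stable, every good of $A_i\cup A'_i$ has price at most $\delta$.
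\item Every level-$r$ lot $C$ of $i$ has at most $T_r/2$ goods, each of price at most $\delta_r$, and
\[
v_i(B\cup C)\geq v_i(B\cup Y)-2\eps\tau_i\qquad\text{for all }B\subseteq M\text{ and }Y\in\YY_{r-1}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Create one buyer for each of the $\beta=n(2+DR)$ sets that we need. We first specify which sets $S\subseteq G$ a buyer \emph{accepts} at prices $p$.

A buyer for $A_i$ or $A'_i$ accepts $S$ if $p(S)\leq1$, $v_i(S)\geq(1-\eps)\tau_i$, and, in case $i$ is stable, all goods of $S$ have price at most $\delta$. Such a set exists: take a witness of stability if $i$ is stable, and a set attaining $\tau_i$ otherwise.

A buyer for a level-$r$ lot of $i$ accepts $S$ if $|S|\leq T_r/2$, all goods of $S$ have price at most $\delta_r$, and
\begin{equation}\label{eq:dom}
v_i(g\mid S)\leq 2v_i(S)/T_r\qquad\text{for every }g\in G\text{ with }p(g)<\delta_r.
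\end{equation}
To find such a set, greedily pick $T_r/2$ goods of price at most $\delta_r$, each time maximizing the marginal value, and stop early if none remain. Any eligible good that remains has marginal value at most that of each pick, which gives \eqref{eq:dom}. Every set that this buyer accepts has price at most $T_D\delta<1$.

For a fixed buyer and a fixed $S$, the prices at which $S$ is accepted form a closed set. Indeed, $v_i(S)\geq(1-\eps)\tau_i$ says that each set in a fixed family has price at least $1$. Condition \eqref{eq:dom} says that each good in a fixed set has price at least $\delta_r$. Lastly, stability is an open condition, because $v_i(S')\geq(1-\eps)\bar\tau_i$ says that each set in a fixed family has price strictly above $1$.

For every buyer and every $S\subseteq G$, fix weights on $S$ by applying Lemma~\ref{lem:basic}(a) to the valuation of the buyer's agent. Let $x$ be a profile of distributions over subsets of $G$, one per buyer. Let $c_x$ and $\ell_x$ be the corresponding quantities from Lemma~\ref{lem:round}. For $z\in[0,2]^G$, set
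\[
p=q+\eps^{-3}\ell_x+z.
\]
Map $(x,z)$ to the set of pairs $(x',z')$ in which every distribution of $x'$ is supported on sets that its buyer accepts at $p$, and $z'$ maximizes $\sum_g z'(g)(c_x(g)-\eps^3)$ over $[0,2]^G$. The domain is a nonempty compact convex subset of a Euclidean space, the values are nonempty and convex, and the graph is closed. By the theorem of \citet{Kakutani}, there is a fixed point $(x,z)$.

If $c_x(g)>\eps^3$, then $z(g)=2$, so no accepted set contains $g$ and $c_x(g)=0$, a contradiction. Hence $c_x(g)\leq\eps^3$, with equality whenever $z(g)>0$. Every buyer spends at most $1$, so
\[
\eps^3z(G)\leq\sum_{g\in G} c_x(g)p(g)\leq\beta.
\]
Together with $\ell_x(G)\leq\beta$, this gives the bound on $p(G)$. Moreover, every accepted set $S$ has $\ell_x(S)\leq\eps^3p(S)\leq\eps^3$.

We can therefore apply Lemma~\ref{lem:round}. Take an outcome that it provides, and delete every good drawn by two or more buyers. The resulting sets are disjoint, and each keeps at least a $1-\eps$ fraction of its value. This proves (i), (ii), and the size and price bounds in (iii).

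Finally, let $C$ be the level-$r$ lot obtained from the accepted set $S$, and let $Y\in\YY_{r-1}$. Since $\delta_{r-1}<\delta_r$, condition \eqref{eq:dom} gives $v_i(Y\mid S)\leq 2T_{r-1}v_i(S)/T_r=\eps v_i(S)$. Consequently,
\[
v_i(B\cup Y)-v_i(B\cup C)\leq v_i(Y\mid C)\leq v_i(S\cup Y)-v_i(C)\leq2\eps v_i(S)\leq2\eps\tau_i.\qedhere
\]
\end{proof}

\subsubsection{A Sequence of Markets}\label{sec:sequence}

Let $p^0=0$. For $s=1,\ldots,J$, apply Lemma~\ref{lem:market} to
\[
G^s=\{g\in M:p^{s-1}(g)<\delta\},\qquad q(g)=p^{s-1}(g)+1/m.
\]
We mark the resulting objects with a superscript $s$, and we set $p^s=p^{s-1}$ outside $G^s$. Prices never fall, the sets $G^s$ shrink, and \eqref{eq:budget} gives
\begin{equation}\label{eq:total}
p^s(M)\leq Wn/100\qquad\text{for all }s.
\end{equation}
Prices on $G^{s}$ rise strictly in market $s$, so $\tau_i^{s}\leq\bar\tau_i^{s}\leq\tau_i^{s-1}$ for $s\geq2$. Call agent $i$ \emph{steep} if $\tau_i^J\leq(1-\eps)^D\tau_i^1$.

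\begin{lemma}\label{lem:dichotomy}
Either at least $n/20$ agents are steep, or there is a market in which fewer than $n/10$ agents are unstable.
\end{lemma}

\begin{proof}
Let $s\in\{2,4,\ldots,40D\}$, and suppose that $\tau_i^{s+1}\geq(1-\eps)\tau_i^{s-1}$. A set attaining $\tau_i^{s+1}$ has $p^s$-price below $1$, and each of its goods has $p^s$-price below $\delta$. Its value is at least $(1-\eps)\bar\tau_i^s$. Thus $i$ is stable in market $s$.

The $20D$ ratios $\tau_i^{s+1}/\tau_i^{s-1}$ are at most $1$, and their product is $\tau_i^J/\tau_i^1$. An agent who is not steep is therefore unstable in fewer than $D$ of these $20D$ markets. By averaging, in one of them fewer than $n/20$ non-steep agents are unstable. The lemma follows.
\end{proof}

\subsubsection{Allocating the Goods when Most Agents are Stable}\label{sec:stable}

In this subsection we fix a market with fewer than $n/10$ unstable agents and drop its superscript. A good is \emph{free} if it lies in $G$, has price at most $\delta$, and belongs to no lot. For a stable agent $i$, the sets $A_i$ and $A'_i$ consist of free goods. A non-free good outside the lots has price at least $\delta$, so by \eqref{eq:total} there are at most $Wn/(100\delta)$ such goods.

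We partition the non-free goods into labelled, possibly empty, \emph{special kernels} of two kinds.
\begin{itemize}[leftmargin=*]
\item[-] For each unstable agent $i$, the non-free goods of $A_i$ form a special kernel. It has at most $1/\delta$ goods.
\item[-] The other non-free goods form $\lceil n/10\rceil$ special kernels called \emph{depots}. All lots of one agent go into the same depot. Each depot holds the lots of at most $10$ agents, and at most $W/\delta$ further goods.
\end{itemize}
A depot has at most $5DRT_D+W/\delta\leq K$ goods.

A bundle built on a special kernel is \emph{special}, and the other bundles are \emph{ordinary}. Ordinary bundles start with an empty kernel, and the algorithm will move lots from the depots into these kernels. Bundle $j$ is \emph{regular} if it is ordinary, it has received fewer than $20D$ lots, and $p(S_j)\leq W$. We maintain the following properties.

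\begin{tcolorbox}[colback=white,title=Desired Properties of a State]
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The kernels partition the non-free goods, and each has at most $K$ goods. The kernel of an ordinary bundle is the union of the lots that it has received.
\item Every agent $i$ has $t_i\geq\tau_i$. If she owns bundle $j$, then
\[
v_i(X_j)\geq(1-2\eps)\Big(1-\frac{\eps}{10D}\Big)^{b_j}t_i,
\]
where $b_j$ is the number of lots withdrawn from bundle $j$ so far.
\item Every bundle is safe.
\item If bundle $j$ is regular, then $X_j\cup Y$ is uncoveted for every $Y\in\YY_0$.
\end{enumerate}
\end{tcolorbox}

\noindent By Property (a), the fillings and the pool contain only free goods. Since $T_0=2$ and $\delta_0=\delta$, Property (d) lets a regular bundle absorb any two goods of the pool. The sets $Y$ are hypothetical additions, and they may contain goods of other bundles.

\begin{lemma}\label{lem:init}
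There is a state satisfying Properties (a)--(d) in which all lots are in their depots.
\end{lemma}

\begin{proof}
Set $t_i=\tau_i$ and give $A_i$ to agent $i$. Property (b) holds by Lemma~\ref{lem:market}(i). Property (c) holds because every proper subset of $A_i$ has price below $1$.

To check (d), let $i$ be stable and $Y\in\YY_0$. The set $A_i\cup Y$ has price at most $1+2\delta$. For any agent $a$, Lemma~\ref{lem:basic}(b) gives a subset of price at most $(1-\eps)(1+2\delta)+\delta<1$ that keeps a $1-\eps$ fraction of her value. Hence $v_a(A_i\cup Y)\leq\tau_a/(1-\eps)$, and the set is uncoveted.

It remains to place all special kernels in bundles. Call an agent \emph{marked} if she holds a special kernel; initially these are the unstable agents. A set $Z$ \emph{attracts} an unmarked agent $i$ if $v_i(Z)\geq(1-2\eps)t_i$. It attracts a marked agent if she covets it. While some special kernel $H$ is not held, do the following.
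\begin{itemize}[leftmargin=*]
\item[-] Choose an unmarked agent $a$ whose set $A'_a$ is entirely unallocated. Then $H\cup A'_a$ attracts $a$.
\item[-] Choose an inclusion-minimal $S\subseteq A'_a$ such that $H\cup S$ attracts some agent $i$. Agent $i$ gives up her bundle and takes $H\cup S$.
\item[-] If $i$ was already marked, multiply $t_i$ by $1+\eps$. Her former kernel is now not held.
\end{itemize}
The agent $a$ exists. Fewer than $n/10+\lceil n/10\rceil-1<n/5$ agents are marked, and the bundle of each meets the set $A'_a$ of at most one stable agent $a$. So fewer than $2n/5$ agents are ruled out.

The new bundle satisfies (b). It is safe by the minimality of $S$, because every coveted set attracts someone. Each iteration marks a new agent or multiplies some $t_i$ by $1+\eps$ without exceeding $v_i(M)$, so the procedure ends. At that point (a) holds, and the ordinary bundles are still sets $A_i$ of stable agents.
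\end{proof}

The next lemma is the heart of the proof. A bundle that cannot take a good can be offered to some agent in a form that satisfies (c) and (d). Only a lot of that agent herself is needed.

\begin{lemma}[Offer Lemma]\label{lem:offer}
Consider a state satisfying Properties (a)--(d). Suppose that adding $g\in\PP$ to $S_j$ would violate (c) or (d). Then there are an agent $i$, a set $S'\subseteq S_j\cup g$ and a level $r\in\{0,\ldots,D\}$ such that the following holds. Let $C=\emptyset$ if $r=0$, and let $C$ be \emph{any} level-$r$ lot of $i$ otherwise.
\begin{enumerate}[label=(\roman*)]
\item With kernel $H_j\cup C$ and filling $S'$, bundle $j$ satisfies (c) and (d) and is worth at least $(1+\eps)t_i$ to $i$.
\item If $r\geq1$, then bundle $j$ is ordinary, it has so far received fewer than $20D$ lots, and $(1+\eps)t_i\leq3W\tau_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose first that $X_j\cup g$ is coveted. Choose an inclusion-minimal $S^0\subseteq S_j\cup g$ such that $H_j\cup S^0$ is coveted. With filling $S^0$ the bundle is safe. If it is not regular, we are done: take $S'=S^0$, $r=0$, and any agent who covets it. If it is regular, set $Y^0=\emptyset$.

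Suppose instead that $X_j\cup g$ is uncoveted, and let $S^0=S_j\cup g$. With this filling the bundle is safe, so it violates (d). Thus it is regular, and $H_j\cup S^0\cup Y^0$ is coveted for some $Y^0\in\YY_0$.

In both remaining cases, $H_j$ consists of fewer than $20D$ lots, $p(S^0)\leq W$, and $H_j\cup S^0\cup Y^0$ is coveted. For every $Y\in\YY_D$ we have
\begin{equation}\label{eq:small}
p(H_j\cup Y)\leq20DT_D\delta+2T_D\delta<1/2.
\end{equation}

For $r=1,2,\ldots$, proceed as follows. Let $i$ be an agent who covets $H_j\cup S^{r-1}\cup Y^{r-1}$. A coveted subset of $G$ has price at least $1$, because $t_a\geq\tau_a$ for all agents $a$. By \eqref{eq:small}, $p(S^{r-1})\geq1/2$. Since $\delta\leq\eps/4$, Lemma~\ref{lem:basic}(b) gives a set $S^r\subseteq S^{r-1}$ with
\begin{equation}\label{eq:trim}
p(S^r)\leq(1-\eps/2)\,p(S^{r-1}),\qquad v_i(H_j\cup S^r\cup Y^{r-1})\geq(1-\eps)(1+5\eps)t_i.
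\end{equation}
If some $Y^r\in\YY_r$ makes $H_j\cup S^r\cup Y^r$ coveted, continue with $r+1$. Otherwise stop.

We stop at some $r\leq D$. If not, $H_j\cup S^D\cup Y^D$ would be coveted, so $1/2\leq p(S^D)\leq W(1-\eps/2)^D$, contradicting \eqref{eq:depth}.

Take the final $r$, the agent $i$ of that round, and $S'=S^r$. Let $C$ be a level-$r$ lot of $i$. By \eqref{eq:trim} and Lemma~\ref{lem:market}(iii),
\[
v_i(H_j\cup S'\cup C)\geq(1-\eps)(1+5\eps)t_i-2\eps\tau_i\geq(1+\eps)t_i.
\]
For every $Y\in\YY_0$ we have $|C\cup Y|\leq T_r/2+2\leq T_r$, and so $C\cup Y\in\YY_r$. By the stopping rule, $H_j\cup S'\cup C\cup Y$ is uncoveted. This gives both (c) and (d).

Finally, $H_j\cup S'\cup C$ is a subset of $G$ of price at most $W+1/2$, and its goods have price at most $2\delta$. By Lemma~\ref{lem:basic}(c), it is worth at most $3W\tau_i$ to $i$. This proves (ii).
\end{proof}

\begin{algorithm}[ht]
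\DontPrintSemicolon
\caption{\textsc{FillWithLots}}\label{alg:lots}
Start from the state of Lemma~\ref{lem:init}\;
\While{\textnormal{one of the following steps applies}}{
\uIf{\textnormal{some $g\in\PP$ can be added to some $S_j$ without violating (c) or (d)}}{
\texttt{Step 1:} Add $g$ to $S_j$\;}
\ElseIf{$|\PP|\geq n$}{
\texttt{Step 2:} Choose distinct $g_1,\ldots,g_n\in\PP$\;
For each $j$, obtain $(i_j,S'_j,r_j)$ from Lemma~\ref{lem:offer} applied to $g_j$ and bundle $j$\;
Run \textsc{Rotate} on the offers $(i_j,S'_j)$\;
\For{\textnormal{each $j$ on the cycle with $r_j\geq1$}}{
Among the level-$r_j$ lots of $i_j$ that are still in their depot, choose one whose removal costs the depot's current owner the least, and move it into $H_j$\;}}
}
Distribute $\PP$ among the regular bundles, at most two goods to each\;
\end{algorithm}

\begin{lemma}\label{lem:stable}
If fewer than $n/10$ agents are unstable in the chosen market, then Algorithm~\ref{alg:lots} is well defined and returns a $(1-8\eps)$-EFkX allocation.
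\end{lemma}

\begin{proof}
Step~1 clearly preserves the four properties, so consider Step~2. Whenever a lot of agent $i$ is withdrawn, $t_i$ is multiplied by $1+\eps$, and by Lemma~\ref{lem:offer}(ii) the result is at most $3W\tau_i$. Since $t_i$ starts at no less than $\tau_i$, \eqref{eq:depth} shows that \emph{fewer than $D$ lots of each agent are ever withdrawn}.

Consequently, at least $R-D\geq10D/\eps$ lots are candidates at each withdrawal. They are disjoint subsets of a single bundle. By Lemma~\ref{lem:basic}(a), one of them can be removed at a cost of at most an $\eps/(10D)$ fraction of the owner's value. Together with Lemma~\ref{lem:offer}(i), this preserves (b).

The bundles on the cycle satisfy (c) and (d) by Lemma~\ref{lem:offer}(i). Raising thresholds and withdrawing lots from depots cannot violate these properties. An ordinary kernel receives at most $20D$ lots, which contain at most $10DT_D\leq K$ goods, so (a) is preserved too.

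Step~2 occurs finitely often, and Step~1 shrinks the pool. Hence the loop ends, and it does so with $|\PP|\leq n-1$. We now count the bundles that are not regular.
\begin{itemize}[leftmargin=*]
\item[-] Fewer than $n/10+(n+9)/10$ bundles are special.
\item[-] At most $n/20$ bundles have received $20D$ lots, since fewer than $nD$ lots were withdrawn.
\item[-] At most $n/100$ fillings have price above $W$, by \eqref{eq:total}.
\end{itemize}
So at least $0.74n-0.9\geq(n-1)/2$ bundles are regular, where we used $n\geq2$. The last line of the algorithm can therefore be executed.

By (d), the regular bundles are uncoveted after receiving these goods. Every other bundle is safe and has a kernel of at most $K<k$ goods. A depot serves at most $10$ agents, so $b_j\leq10D$ for all $j$. By (b), each agent $i$ values her bundle at least $(1-2\eps)(1-\eps)t_i\geq(1-3\eps)t_i$. Lemma~\ref{lem:finish} completes the proof.
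\end{proof}

\subsubsection{Allocating the Goods when Many Agents are Steep}\label{sec:steep}

This case needs no lots. Many owners will be content with their kernels alone, which leaves us free to rebuild their fillings.

\begin{lemma}\label{lem:steep}
If at least $n/20$ agents are steep, then a $(1-8\eps)$-EFkX allocation exists.
\end{lemma}

\begin{proof}
Let $p=p^J$ and $G'=\{g\in M:p(g)<\delta\}\subseteq G^J$. For a steep agent $i$, Lemma~\ref{lem:basic}(c) and \eqref{eq:depth} give
\begin{equation}\label{eq:negligible}
v_i(B)\leq3W\tau_i^J\leq\frac\eps2\,\tau_i^1\qquad\text{for all }B\subseteq G'\text{ with }p(B)\leq W.
\end{equation}
Let $I$ be the set of steep agents $i$ with $p(A_i^1)\leq W$. The sets $A_i^1$ are disjoint, so \eqref{eq:total} implies $|I|\geq n/20-n/100=n/25$. For $i\in I$, let $F_i=A_i^1\setminus G'$. This set has at most $W/\delta$ goods. By subadditivity and \eqref{eq:negligible},
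\[
v_i(F_i)\geq(1-2\eps-\eps/2)\,\tau_i^1\geq\tau_i^1/2.
\]

The set $M\setminus G'$ has at most $Wn/(100\delta)$ goods. We can therefore partition it into kernels $H_1,\ldots,H_n$ of size at most $K$, with $F_i\subseteq H_i$ for $i\in I$. These kernels never change. Initially the fillings are empty, agent $i$ owns bundle $i$, and $t_i=v_i(H_i)$.

Call bundle $j$ \emph{idle} if its owner $i$ has $v_i(H_j)\geq(1-\eps)t_i$. We maintain two invariants: every bundle is safe, and every bundle is either idle or worth at least $t_i$ to its owner $i$. Repeatedly execute the first applicable step below.
\begin{itemize}[leftmargin=*]
\item[-] \emph{Step 1.} If $X_j\cup g$ is uncoveted for some $j$ and some $g\in\PP$, add $g$ to $S_j$.
\item[-] \emph{Step 2.} If $|\PP|\geq n$, choose distinct $g_1,\ldots,g_n\in\PP$. For each $j$, choose an inclusion-minimal $S'_j\subseteq S_j\cup g_j$ such that $H_j\cup S'_j$ is coveted, and an agent $i_j$ who covets it. Run \textsc{Rotate} on these offers.
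\item[-] \emph{Step 3.} Suppose that bundle $j$ is idle and that $H_j\cup S$ is coveted for some $S\subseteq S_j\cup\PP$. Take such an $S$ of minimum cardinality. The step applies if $X_j$ is uncoveted or $|S|<|S_j|$, and it replaces $S_j$ by $S$.
\end{itemize}
Each step preserves both invariants. Step~2 occurs finitely often. Between its occurrences, the thresholds and the set of idle bundles are fixed. During such a period, Step~3 either increases the number of coveted idle bundles, or keeps that number and reduces their total size. Step~1 changes neither quantity and shrinks the pool. Hence the process ends, with $|\PP|<n$. If the pool is empty, Lemma~\ref{lem:finish} applies, so assume that it is not.

Let bundle $j$ be idle. Since Step~1 does not apply, $X_j\cup g$ is coveted for every $g\in\PP$. Since Step~3 does not apply either,
\begin{equation}\label{eq:mincard}
H_j\cup S\text{ is uncoveted whenever }S\subseteq S_j\cup\PP\text{ and }|S|<|S_j|.
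\end{equation}

We claim that at least $3n/100$ bundles are idle. By \eqref{eq:total}, all but at most $n/100$ agents $i\in I$ own a bundle $j$ with $p(S_j)\leq W$. Such an agent has $t_i\geq v_i(F_i)\geq\tau_i^1/2$, so \eqref{eq:negligible} gives $v_i(S_j)\leq\eps t_i$. If her bundle were not idle, the second invariant would give $v_i(H_j)\geq v_i(X_j)-v_i(S_j)\geq(1-\eps)t_i$, a contradiction. This proves the claim.

Now distribute the pool among the idle bundles, at most $34$ goods to each. Removing $k=K+35$ goods from such a bundle removes at least $35$ goods outside its kernel. What remains is uncoveted by \eqref{eq:mincard}. All other bundles are safe, and each agent $i$ values her bundle at least $(1-\eps)t_i$. Lemma~\ref{lem:finish} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:dichotomy}, the hypothesis of Lemma~\ref{lem:stable} or that of Lemma~\ref{lem:steep} holds. Either lemma gives a $(1-8\eps)$-EFkX allocation, and the theorem follows by rescaling $\eps$.
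\end{proof}

\subsection{Envy towards large bundles}

\begin{corollary}
For every $\eps\in(0,1/2]$ there is $k'=\exp(O(\eps^{-1}\log^2(1/\eps)))$ such that every instance with monotone submodular valuations has an allocation with $v_i(X_i)\geq(1-\eps)v_i(X_j)$ for all $i,j\in N$ such that $|X_j|>k'$.
\end{corollary}

\begin{proof}
Take a $(1-\eps/2)$-EFkX allocation from Theorem~\ref{thm:main}, and let $k'=\lceil2k/\eps\rceil$. Suppose that $|X_j|>k'$, and apply Lemma~\ref{lem:basic}(a) to $v_i$ and $X_j$. The $k$ lightest goods form a set $Y$ of weight at most $\eps/2$. Hence
\[
v_i(X_i)\geq(1-\eps/2)\,v_i(X_j\setminus Y)\geq(1-\eps/2)^2\,v_i(X_j)\geq(1-\eps)\,v_i(X_j).\qedhere
\]
\end{proof}

\section{Future Work}

Can $k$ be made polynomial in $1/\eps$? The only superpolynomial loss in our proof is the growth of the lots from one level to the next. Can the allocation of Theorem~\ref{thm:main} be found in polynomial time for fixed $\eps$, and can it be made EF1 as well, as \citet{AKMV} achieve for additive valuations? Finally, does the theorem extend to fractionally subadditive (XOS) valuations? Lemma~\ref{lem:basic} holds for that class, and the construction of the lots is the one step that needs submodularity.

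\begin{thebibliography}{99}

\bibitem[Akrami et~al.(2022)]{ARS}
H.~Akrami, R.~Rezvan, and M.~Seddighin.
An EF2X allocation protocol for restricted additive valuations.
In \emph{IJCAI}, 2022.

\bibitem[Akrami et~al.(2026)]{AMM}
H.~Akrami, S.~Mackenzie, A.~Mayorov, K.~Mehlhorn, S.~Srinivas, M.~Suzuki, and C.~Weidenbach.
EFX need not exist.
arXiv:2604.18216, 2026.

\bibitem[Alon and Spencer(2016)]{AS}
N.~Alon and J.~H. Spencer.
\emph{The Probabilistic Method}.
Wiley, fourth edition, 2016.

\bibitem[Amanatidis et~al.(2023)]{survey}
G.~Amanatidis, H.~Aziz, G.~Birmpas, A.~Filos-Ratsikas, B.~Li, H.~Moulin, A.~A. Voudouris, and X.~Wu.
Fair division of indivisible goods: Recent progress and open questions.
\emph{Artificial Intelligence}, 322, 2023.

\bibitem[Amanatidis et~al.(2026)]{AKMV}
G.~Amanatidis, A.~Korfiati, S.~Matiatos, and A.~A. Voudouris.
The more you get, the less it counts: Improved EFkX with EF1 via penalized Nash welfare.
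arXiv:2612.02868, 2026.

\bibitem[Ashuri et~al.(2025)]{AGS}
A.~Ashuri, V.~Gkatzelis, and A.~Sgouritsa.
EF2X exists for four agents.
In \emph{AAAI}, 2025.

\bibitem[Bamas et~al.(2021)]{BGR}
\'E.~Bamas, P.~Garg, and L.~Rohwedder.
The submodular Santa Claus problem in the restricted assignment case.
In \emph{ICALP}, 2021.

\bibitem[Budish(2011)]{Budish}
E.~Budish.
The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes.
\emph{Journal of Political Economy}, 119(6), 2011.

\bibitem[Caragiannis et~al.(2019)]{CKMPSW}
I.~Caragiannis, D.~Kurokawa, H.~Moulin, A.~D. Procaccia, N.~Shah, and J.~Wang.
The unreasonable fairness of maximum Nash welfare.
\emph{ACM Transactions on Economics and Computation}, 7(3), 2019.

\bibitem[Chaudhury et~al.(2021)]{CKMS}
B.~R. Chaudhury, T.~Kavitha, K.~Mehlhorn, and A.~Sgouritsa.
A little charity guarantees almost envy-freeness.
\emph{SIAM Journal on Computing}, 50(4), 2021.

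\bibitem[Feige(2008)]{Feige}
U.~Feige.
On allocations that maximize fairness.
In \emph{SODA}, 2008.

\bibitem[Feige and Fine(2026)]{FF}
U.~Feige and A.~Fine.
Simultaneous EF1 and approximate MMS allocations for submodular valuations.
arXiv:2606.06451, 2026.

\bibitem[Feldman et~al.(2015)]{FGL}
M.~Feldman, N.~Gravin, and B.~Lucier.
Combinatorial auctions via posted prices.
In \emph{SODA}, 2015.

\bibitem[Filos-Ratsikas et~al.(2026)]{FKW}
A.~Filos-Ratsikas, G.~Kalantzis, and F.~Wang.
Approximate envy-free allocations up to any $k$ goods.
arXiv:2605.10371, 2026.

\bibitem[HV(2026)]{HV}
V.~Prakash HV.
$1/\sqrt2$-EFX allocations exist.
arXiv:2611.41829, 2026.

\bibitem[Hylland and Zeckhauser(1979)]{HZ}
A.~Hylland and R.~Zeckhauser.
The efficient allocation of individuals to positions.
\emph{Journal of Political Economy}, 87(2), 1979.

\bibitem[Kakutani(1941)]{Kakutani}
S.~Kakutani.
A generalization of Brouwer's fixed point theorem.
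\emph{Duke Mathematical Journal}, 8(3), 1941.

\bibitem[Kaviani et~al.(2024)]{KSS}
A.~Kaviani, M.~Seddighin, and A.~Shahrezaei.
Almost envy-free allocation of indivisible goods: A tale of two valuations.
arXiv:2407.05139, 2024.

\bibitem[Lehmann et~al.(2006)]{LLN}
B.~Lehmann, D.~Lehmann, and N.~Nisan.
Combinatorial auctions with decreasing marginal utilities.
\emph{Games and Economic Behavior}, 55(2), 2006.

\bibitem[Lipton et~al.(2004)]{LMMS}
R.~J. Lipton, E.~Markakis, E.~Mossel, and A.~Saberi.
On approximately fair allocations of indivisible goods.
In \emph{EC}, 2004.

\bibitem[Nemhauser et~al.(1978)]{NWF}
G.~L. Nemhauser, L.~A. Wolsey, and M.~L. Fisher.
An analysis of approximations for maximizing submodular set functions---I.
\emph{Mathematical Programming}, 14, 1978.

\bibitem[Plaut and Roughgarden(2020)]{PR}
B.~Plaut and T.~Roughgarden.
Almost envy-freeness with general valuations.
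\emph{SIAM Journal on Discrete Mathematics}, 34(2), 2020.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:round}}\label{app:round}

We use the general Lov\'asz Local Lemma \citep[Lemma 5.1.1]{AS} in the following form. Consider finitely many events, each determined by a subset of a family of independent random variables. Write $\EE\sim\EE'$ if two distinct events share a variable. If there are numbers $y_\EE\in[0,1)$ with $\Pr[\EE]\leq y_\EE\prod_{\EE'\sim\EE}(1-y_{\EE'})$ for all $\EE$, then with positive probability none of the events occurs.

\begin{proof}[Proof of Lemma~\ref{lem:round}]
An \emph{option} $a$ is a buyer together with a set $S_a$ that she draws with probability $x_a>0$. Let $w_a$ be the associated weights. Put $h(a,a')=w_a(S_a\cap S_{a'})$ if $a$ and $a'$ belong to different buyers, and $h(a,a')=0$ otherwise. The two hypotheses give
\[
\sum_{a'}x_{a'}h(a,a')\leq\sum_g w_a(g)c(g)\leq\eps^3,\qquad \sum_{a}x_{a}h(a,a')\leq\ell(S_{a'})\leq\eps^3.
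\]
For an integer $s\geq0$, let $N_s(a)=\{a':2^{-s-1}<h(a,a')\leq2^{-s}\}$ and $\mu_s(a)=\sum_{a'\in N_s(a)}x_{a'}$. Then
\begin{equation}\label{eq:scales}
\sum_{s\geq0}2^{-s}\mu_s(a)\leq2\eps^3\quad\text{for all }a,\qquad \sum_{a:\,a'\in N_s(a)}x_a\leq2^{s+1}\eps^3\quad\text{for all }a'\text{ and }s.
\end{equation}

\paragraph{The bad events} Let $s_0=\lceil2\log_2(1/\eps)\rceil$, and define
\[
d_s(a)=\begin{cases}0,&s<s_0,\\ \lceil12\mu_s(a)\rceil+2s,&s\geq s_0.\end{cases}
\]
A bad event is specified by an option $a$, a scale $s$, and a set $Q\subseteq N_s(a)$ of $d_s(a)+1$ options of distinct buyers. It occurs if $a$ and all options in $Q$ are drawn. If no bad event occurs, then the weight that a drawn option $a$ shares with the other drawn options is at most
\[
\sum_{s\geq0}2^{-s}d_s(a)\leq24\eps^3+\sum_{s\geq s_0}(2s+1)2^{-s}=24\eps^3+(4s_0+6)2^{-s_0}.
\]
This is $O(\eps^2\log(1/\eps))$, and hence at most $\eps$ for small $\eps$. It remains to show that the bad events can all be avoided.

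\paragraph{Applying the Local Lemma} If a bad event $\EE$ involves $|\EE|$ buyers, let $y_\EE=2^{|\EE|}\Pr[\EE]$. We claim that for every buyer $b$,
\begin{equation}\label{eq:lll}
\sum_{\EE\text{ involving }b}y_\EE\leq1/2.
\end{equation}
Given the claim, $y_\EE<1$ and
\[
\prod_{\EE'\sim\EE}(1-y_{\EE'})\geq\prod_{b\text{ involved in }\EE}\Big(1-\sum_{\EE'\text{ involving }b}y_{\EE'}\Big)\geq2^{-|\EE|},
\]
so the Local Lemma applies.

To prove \eqref{eq:lll}, let $\theta_s=1$ for $s<s_0$ and $\theta_s=4^{-s}$ for $s\geq s_0$. Fix $a$ and $s$, and write $d=d_s(a)$ and $\mu=\mu_s(a)$. Then $(2\mu)^d/d!\leq\theta_s$. This is immediate for $s<s_0$, and for $s\geq s_0$ it follows from $(2e\mu/d)^d\leq2^{-d}\leq4^{-s}$.

The numbers $y_\EE$ of all events specified by this $a$ and $s$ sum to at most
\[
2^{d+2}x_a\frac{\mu^{d+1}}{(d+1)!}\leq4x_a\mu\theta_s\leq8\eps^3x_a2^s\theta_s,
\]
where the last step uses \eqref{eq:scales}. The probabilities of the options of $b$ sum to $1$. Hence the events in which $a$ belongs to $b$ contribute at most $8\eps^3\sum_s2^s\theta_s$.

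Next fix an option $a'\in N_s(a)$. The numbers $y_\EE$ of the events specified by $a$, $s$ and a set $Q\ni a'$ sum to at most $2^{d+2}x_ax_{a'}\mu^d/d!\leq4x_ax_{a'}\theta_s$. Sum this over $a$ using \eqref{eq:scales}, and then over $s$ and the options $a'$ of $b$. This shows that the events in which $Q$ contains an option of $b$ also contribute at most $8\eps^3\sum_s2^s\theta_s$.

Finally, $\sum_s2^s\theta_s=2^{s_0}-1+2^{1-s_0}\leq2^{s_0}\leq2\eps^{-2}$. The left side of \eqref{eq:lll} is therefore at most $32\eps\leq1/2$.
\end{proof}

\end{document}
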